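\documentclass[a4paper,12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1truein]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ve}{\varepsilon}
\numberwithin{equation}{section}

\title{Likelihood Analysis of Fractional Brownian Motion with Drift up to the Boundary of the Hurst Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ high-frequency observations of a fractional Brownian motion with unknown volatility and drift. We determine how accurately the Hurst parameter can be estimated, uniformly on the closed range $H\in[0,1]$. For a constant drift, the local minimax rate is $\sqrt{H/n}+1/n$, and the restricted maximum likelihood estimator attains it. At the rough end, this estimator is asymptotically normal and efficient as long as $nH\to\infty$, and it has a limit of unit-root type, with an atom at zero, when $nH$ converges. The quasi-Whittle estimator has the efficient normal limit if and only if $H\gg n^{-1/5}$ and $1-H\gg n^{-1/2}\log^2n$. At these thresholds its limit law depends on the drift. For a non-constant drift with $\alpha$ square-integrable derivatives, the local minimax rate on $(0,1/2]$ becomes $\sqrt{H/n}+n^{-(4\alpha+4)/(4\alpha+5)}$.
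\end{abstract}

\section{Introduction}
Let $B^H$ be a fractional Brownian motion (fBm) with Hurst parameter $H$, and suppose that
\begin{equation}\label{model}
X_t=\xi_0+\int_0^t\mu_s\dd s+\sigma B^H_t,\qquad (H,\sigma)\in(0,1)\times(0,\infty),
\end{equation}
is observed at $t=0,1/n,\dots,1$. We study the estimation of $H$, with $\xi_0$, $\mu$ and $\sigma$ as nuisance parameters, when $H$ may be arbitrarily close to $0$ or $1$.

For fixed $H$ the problem is well understood. Without drift, local asymptotic normality was proved in \cite{BF} and the efficiency of the Whittle estimator in \cite{FT}. Takabatake \cite{Tak}, whose paper is our starting point, showed that the quasi-Whittle likelihood estimator (QWLE) keeps the same limit under a constant drift. He also pointed out that drift and noise become hard to separate as $H\to1$. The likelihood theory for stationary Gaussian series is developed in \cite{Dah,LRR,CGLL} and, with joint estimation of the mean, in \cite{TYZ}. For fBm, these results keep $H$ away from the endpoints, where the constants in the underlying Toeplitz approximations are not controlled.

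The motivating application, however, lies near an endpoint. Estimates of the Hurst parameter of log-volatility are around $0.1$ in \cite{GJR} and smaller still in \cite{FTW}. The limit $H\to0$ leads to log-correlated processes \cite{NR} and to multifractal models \cite{BDM,WMB}. One would therefore like to know how small a Hurst parameter can be told apart from zero, whether the normal approximation survives there, and whether the drift can still be ignored. To our knowledge these questions have not been answered even for direct observations of (\ref{model}), which is the setting of this paper. The boundary studied in \cite{CSXZ} is a different one, namely $H=3/4$ in mixed models.

Our answers are as follows.
\begin{enumerate}[(1)]
\item For a constant drift, the optimal rate is $\sqrt{H/n}+1/n$ on all of $[0,1]$. One estimator attains it everywhere, and we find its limit law in every regime (Theorem~\ref{thm1}).
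\item The QWLE breaks down at $H\asymp n^{-1/5}$, long before the problem itself becomes irregular. For very small $H$ it returns a random value of order $n^{-1/3}$, determined by $X_1-X_0$. We find its exact range of validity at both ends (Theorem~\ref{thm2}).
\item An unknown non-constant drift changes the optimal rate near $H=0$. For a square-integrable drift, $1/n$ is replaced by $n^{-4/5}$ (Theorem~\ref{thm3}).
\end{enumerate}

The closest earlier phenomenon is the pile-up of the likelihood estimator in moving averages with a unit root \cite{SH,DD}. Those models can be diagonalized explicitly, whereas (\ref{model}) cannot. Our substitute is an approximate diagonalization in trace norm that is uniform in $H\in[0,1]$ (Lemma~\ref{lemDiag}). It combines Markov's theorem on zeros of orthogonal polynomials with a finite-rank commutator argument of the kind used in \cite{Sim,BD}. The passage from likelihood bounds to estimators follows Ibragimov and Has'minskii \cite{IH}.

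Section~\ref{sec2} extends the model to the endpoints and fixes notation. Section~\ref{sec3} states the theorems. Section~\ref{sec4} derives them from five lemmas, which are proved in Section~\ref{sec5}.

\section{Preliminary Results}\label{sec2}
\subsection{Fractional Brownian Motion and Its Endpoint Limits}
We use the frequency $\omega\in\T=[-1/2,1/2]$, and unmarked integrals are over $\T$. Put $e_j(\omega)=e^{2\pi\sqrt{-1}j\omega}$ and $x(\omega)=4\sin^2(\pi\omega)$. Let $T_k(f)$ be the $k\times k$ matrix with entries $\int fe_{i-j}$. Define $p_0=1$ and
\[
p_H(\omega)=H\sum_{k\in\mathbb Z}|\omega+k|^{-1-2H}\quad(0<H\le1),\qquad f_H=xp_H,\qquad q_H=x^2p_H .
\]
By the usual formula for the spectral density of fractional Gaussian noise (see \cite[Section~2.1]{Tak}), the variables
\[
Z_j=\gamma_H^{1/2}n^H\sigma^{-1}(X_{j/n}-X_{(j-1)/n}),\qquad
\gamma_H=\frac{H(2\pi)^{1+2H}}{\Gamma(2H+1)\sin\pi H},
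\]
have covariance matrix $T_n(f_H)$ when the drift is deterministic. Note that $\gamma_H\to2$ as $H\to0$ and $\gamma_H\sim4\pi^2/(1-H)$ as $H\to1$.

Set $m=n-1$ and $D=(Z_{j+1}-Z_j)_{j=1}^m$. A drift that is constant in time, even a random one, cancels in $D$. In that case
\begin{equation}\label{lawD}
D\sim\mathcal N(0,T_m(q_H)).
\end{equation}
This law is smooth in $H\in[0,1]$, and we use it to define the model at the endpoints. At $H=0$ it describes a straight line observed with independent Gaussian errors. The statistician knows $Z$ and $D$ only up to a positive factor, and none of our estimators depends on that factor.

\subsection{Notation}
Let $\phi_H=\partial_H\log p_H$. For $H>0$ put
\[
\bar\phi_H=\int\phi_H,\qquad \mathcal G(H)=\frac12\int(\phi_H-\bar\phi_H)^2 .
\]
The function $\mathcal G$ is the efficient information for $H$ that appears in \cite{Tak}. We will see that $H\mathcal G(H)\to1$ as $H\to0$. Further, put
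\[
s_n(H)=\sqrt{1+nH},\qquad r_n(H)=\frac{s_n(H)}n,\qquad \ve_n(H)=\log n+\frac n{1+nH}.
\]

We write $\|\cdot\|_{\op}$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Let $\mathcal P$ be the span of $e_1,\dots,e_m$ and $P_H$ the orthogonal projection onto $\mathcal P$ in $L^2(q_H)$. For a real even function $\psi$,
\[
A_H(\psi)=T_m(q_H)^{-1/2}T_m(q_H\psi)T_m(q_H)^{-1/2}
\]
is the matrix of $P_H\psi P_H$ in an orthonormal basis of $\mathcal P$. Its trace is $\int\psi\mathcal K_H$, where
\[
\mathcal K_H(\omega)=q_H(\omega)\sup\Bigl\{|g(\omega)|^2:\ g\in\mathcal P,\ \int|g|^2q_H=1\Bigr\}.
\]
Moreover $\|A_H(\psi)\|_1\le\int|\psi|\mathcal K_H$ and $\|A_H(\psi)\|_F^2\le\|\psi P_H\|_F^2=\int\psi^2\mathcal K_H$. We set $\Phi_H=A_H(\phi_H)$ and $\Phi_H^\circ=\Phi_H-m^{-1}\Tr(\Phi_H)I$.

Throughout, $n$ exceeds a fixed large number. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, do not depend on $n$ or on any Hurst parameter. Inequalities between symmetric matrices refer to quadratic forms.

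\section{Main Results}\label{sec3}
\subsection{Restricted Maximum Likelihood Estimator}
Define
\[
R(H)=\langle D,T_m(q_H)^{-1}D\rangle,\qquad
\ell(H)=-\frac m2\log R(H)-\frac12\log\det T_m(q_H),
\]
and let $\widehat H_n$ be a measurable maximizer of $\ell$ on $[0,1]$. This is the restricted likelihood of \cite{PT} with the scale profiled out. Up to a term free of $H$, it is also the exact log-likelihood of $D/\|D\|$ under (\ref{lawD}).

Let $\kappa_1\ge\kappa_2\ge\dots>0$ be the eigenvalues of the integral operator with kernel $-2\log|s-t|$, compressed to the orthogonal complement of the affine functions in $L^2[0,1]$. For $a\ge0$ and independent standard normal variables $\zeta_k$, set
\[
\mathbb L_a(u)=\frac12\sum_{k\ge1}\Bigl\{\frac{u\kappa_k}{1+u\kappa_k}(1+a\kappa_k)\zeta_k^2-\log(1+u\kappa_k)\Bigr\},\qquad u\ge0 .
\]
This is the log-likelihood for the intensity $u$ of a log-correlated process observed in white noise, when the true intensity is $a$.

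\begin{theorem}\label{thm1}
Suppose that the drift is constant.
\begin{enumerate}[$(1)$]
\item For every $H\in[0,1]$,
\[
E_H\exp\bigl(c\,|s_n(\widehat H_n)-s_n(H)|^2\bigr)\le C .
\]
In particular, each moment of $(\widehat H_n-H)/r_n(H)$ is bounded uniformly in $n$ and $H$. Conversely, every estimator $S$ satisfies
\[
\sup P_{h,\sigma,\mu}\bigl(|S-h|\ge c\,r_n(H)\bigr)\ge1/4,
\]
where the supremum is over $\sigma$, $\mu$ and $h\in(0,1)$ with $|h-H|\le r_n(H)$.
\item If the true values $H_n\in[0,1]$ satisfy $nH_n\to\infty$, then
\[
\sqrt{n\mathcal G(H_n)}\,(\widehat H_n-H_n)=\min\bigl\{N_n,\sqrt{n\mathcal G(H_n)}\,(1-H_n)\bigr\}+o_P(1),
\]
where $N_n$ converges in law to $\mathcal N(0,1)$. If also $\sqrt n(1-H_n)\to\infty$, then all estimators $S_n$ satisfy
\[
\lim_{M\to\infty}\liminf_{n\to\infty}\ \sup_{|h-H_n|\le Mr_n(H_n),\,\sigma,\,\mu}n\mathcal G(H_n)E_{h,\sigma,\mu}(S_n-h)^2\ge1,
\]
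with equality for $\widehat H_n$.
\item If $nH_n\to a\in[0,\infty)$, then $n\widehat H_n$ converges in law to the almost surely unique maximizer $U_a$ of $\mathbb L_a$, and $0<P(U_a=0)<1$.
\end{enumerate}
\end{theorem}

\begin{remark}[\it Confidence Sets]\rm
The law of $\widehat H_n$ depends only on $(n,H)$. Let $c_n(H)$ be the $(1-\delta)$-quantile of $|s_n(\widehat H_n)-s_n(H)|$ under $H$. The set $\{H:|s_n(\widehat H_n)-s_n(H)|\le c_n(H)\}$ has coverage at least $1-\delta$ at every parameter value. By (1), its diameter is $O_P(\sqrt{H/n}+1/n)$ uniformly on $[0,1]$.
\end{remark}

\subsection{Exact Range of Validity of the QWLE}
The QWLE of \cite{Tak} minimizes $b(H)W(H)$, where
\[
b(H)=\exp\int\log p_H,\qquad W(H)=\int\Bigl|\sum_{j=1}^nZ_je_j\Bigr|^2\frac1{f_H}.
\]
We replace the compact parameter set used there by $(0,1]$, and denote a measurable minimizer by $\widetilde H_n$. It exists almost surely, because $W(H)\to\infty$ as $H\to0$ when $X_1\ne X_0$.

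\begin{theorem}\label{thm2}
Fix a constant drift $\mu\in\mathbb R$ and $\sigma>0$, and let the true values $H_n\in(0,1)$ be arbitrary. Put $\eta=(X_1-X_0)/\sigma\sim\mathcal N(\mu/\sigma,1)$ and
\[
\beta_n=\frac1{2\pi^2\sqrt{n\mathcal G(H_n)}}\Bigl(\frac1{H_n^3}+\frac{\log^2n}{1-H_n}\Bigr).
\]
\begin{enumerate}[$(1)$]
\item If $\beta_n$ is bounded, then
\[
\sqrt{n\mathcal G(H_n)}\,(\widetilde H_n-H_n)=N_n+\beta_n\eta^2+o_P(1),
\]
where $N_n$ is as in Theorem~\ref{thm1} and is asymptotically independent of $\eta$.
\item If $n^{1/3}H_n\to a\in[0,\infty)$, then $n^{1/3}\widetilde H_n=v+o_P(1)$, where $v$ is the positive root of
\[
v^2(v-a)=\eta^2/(2\pi^2).
\]
\item The variable $\sqrt{n\mathcal G(H_n)}\,(\widetilde H_n-H_n)$ converges in law to $\mathcal N(0,1)$ if and only if
\[
n^{1/5}H_n\to\infty\qquad\text{and}\qquad\frac{\sqrt n\,(1-H_n)}{\log^2n}\to\infty .
\]
\end{enumerate}
\end{theorem}

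\begin{remark}[\it Size of the Effect]\rm
The failure occurs even for $\mu=0$, and a drift makes it worse. At the rough end, the leading expression for $\beta_n$ is $(2\pi^2)^{-1}n^{-1/2}H^{-5/2}$. For $n=1000$ and $H=0.05$ this is about $2.9$, in units of the efficient standard error. The theorem concerns the integral criterion above, and makes no claim about its Riemann-sum approximations.
\end{remark}

\subsection{Non-Constant Drift}
Fix an integer $\alpha\ge0$. Let $\mathcal M_\alpha$ be the set of pairs $(\sigma,\mu)$ with $\sigma>0$ and $\mu_t=\bar\mu+g(t)$, where $\bar\mu\in\mathbb R$, $g\in C^\alpha[0,1]$ and $\int_0^1|g^{(\alpha)}|^2\le\sigma^2$. Put
\[
r_{n,\alpha}(H)=\sqrt{H/n}+n^{-(4\alpha+4)/(4\alpha+5)} .
\]

\begin{theorem}\label{thm3}
There are estimators $S_n$ such that
\[
\lim_{M\to\infty}\ \sup_n\ \sup_{H\in(0,1/2],\,(\sigma,\mu)\in\mathcal M_\alpha}P_{H,\sigma,\mu}\bigl(|S_n-H|>Mr_{n,\alpha}(H)\bigr)=0 .
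\]
Conversely, for every $H\in[0,1/2]$ and every estimator $S$,
\[
\sup P_{h,\sigma,\mu}\bigl(|S-h|\ge c\,r_{n,\alpha}(H)\bigr)\ge1/4,
\]
where the supremum is over $(\sigma,\mu)\in\mathcal M_\alpha$ and $h\in(0,1/2]$ with $|h-H|\le r_{n,\alpha}(H)$.
\end{theorem}

Thus no finite amount of smoothness restores the rate $1/n$. For $\alpha=0$, the drift worsens the optimal rate exactly when $H\ll n^{-3/5}$.

\section{Proofs of the Theorems}\label{sec4}
\subsection{Preliminary Lemmas}
Even functions on $\T$ are also regarded as functions of $x\in(0,4]$. We write $L=\log(1/|\omega|)$.

\begin{lemma}\label{lemSym}
For $H\in[0,1]$ and $0<\omega\le1/2$,
\begin{gather}
1\le p_H\asymp1+H\omega^{-1-2H}\asymp\omega^{-1-2H}(H+\omega),\qquad 0\le-x\partial_x\log p_H\lesssim1,\label{s1}\\
\partial_Hp_H=\omega^{-1-2H}(1+2HL)+O(1),\qquad|\partial_H^2p_H|\lesssim\omega^{-1-2H}L^2,\label{s2}\\
|\phi_H|\lesssim\frac1{H+\omega}+L,\qquad|x\partial_x\phi_H|+|x^2\partial_x^2\phi_H|\lesssim1+\frac\omega{(H+\omega)^2}.\label{s3}
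\end{gather}
There is $c_0\in(0,1/4)$ such that
\begin{equation}\label{s4}
\phi_h(\omega)-\phi_h(\omega')\gtrsim1/H\qquad\text{if }0\le h\le H,\quad0<\omega\le c_0H,\quad\tfrac14\le\omega'\le\tfrac12 .
\end{equation}
Finally, $|\bar\phi_H|\lesssim\log(2/H)$, and $H\mathcal G(H)$ is positive and continuous on $(0,1]$ with limit $1$ at $0$.
\end{lemma}

\begin{lemma}\label{lemChr}
Let $H,h\in[0,1]$ and fix $M\ge1$. Then
\begin{gather}
\mathcal K_H(\omega)\lesssim n\min(1,n|\omega|)^{3-2H},\label{chr}\\
T_m(q_H)\lesssim T_m(q_h)\qquad\text{if }H\le\min(Mh,\ h+1/\log n).\label{comp}
\end{gather}
If $H>0$ and $h\le H+1/10$, then
\begin{equation}\label{taylor}
\|A_H(p_h/p_H)-I-(h-H)\Phi_H\|_F\lesssim(h-H)^2n^{1/2}H^{-3/4}.
\end{equation}
\end{lemma}

The next lemma is the main tool.

\begin{lemma}\label{lemDiag}
For each $H\in[0,1]$ there is an orthogonal matrix $O_H$ such that, for all $h\in[0,1]$,
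\begin{equation}\label{diag}
\Bigl\|O_H^*A_H(\phi_h)O_H-\diag\bigl(\phi_h(\tfrac k{2n})\bigr)_{k=1}^m\Bigr\|_1\lesssim\ve_n(h).
\end{equation}
Moreover,
\begin{gather}
\|(I-P_H)\phi_HP_H\|_F+\|\Phi_H\|_{\op}\lesssim\ve_n(H),\qquad\|\Phi_H\|_F\lesssim1/r_n(H),\label{norms}\\
|\Tr\Phi_H-m\bar\phi_H|+\bigl|\|\Phi_H^\circ\|_F-\sqrt{2n\mathcal G(H)}\bigr|\lesssim\ve_n(H)\qquad\text{if }nH\ge1,\label{traces}\\
\KL\bigl(\mathcal N(0,T_m(q_H))\,\|\,\mathcal N(0,T_m(q_{H'}))\bigr)\lesssim|s_n(H')-s_n(H)|^2\qquad\text{if }H\le H'.\label{kl}
\end{gather}
\end{lemma}

For a subspace $\mathcal S\subset\mathbb R^m$ and $\mathbf a\in\mathbb R^m$, put
\[
\delta_h^2(\mathbf a)=\min_{\mathbf b\in\mathcal S}\langle\mathbf a-\mathbf b,T_m(q_h)^{-1}(\mathbf a-\mathbf b)\rangle .
\]

\begin{lemma}\label{lemTest}
There is a constant $C_0$ with the following property. Let $\dim\mathcal S\le K\le\sqrt n$ with $K$ an integer, and let $0\le H<H'\le1$ with $nH'\ge C_0$. There is a scale-invariant test between $H$ and $H'$, depending only on the projection of $D$ onto $\mathcal S^\perp$, whose error probability is at most
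\[
C\exp\Bigl(-c\,\frac{n^2(H'-H)^2}{1+K+nH'}\Bigr)
\]
whenever $D\sim\mathcal N(\mathbf a,T_m(q_h))$ with $h\in\{H,H'\}$ and $\delta_h^2(\mathbf a)\le cn(H'-H)$.
\end{lemma}

The last lemma compares the Whittle form with the exact one. Put $V=W-R$ and
\[
I_j(h)=\int\phi_h^j\,\Bigl|\sum_{k=1}^ne_k\Bigr|^2\frac1{f_h},\qquad j=0,1,2 .
\]

\begin{lemma}\label{lemWh}
We have $V(h)\ge0$ for all $Z\in\mathbb R^n$ and $h\in(0,1]$. If $h\le1/\log n$, then
\begin{equation}\label{floor}
V(h)^{1/2}\ge\frac ch\inf_{|\omega|\le n^{-3}}\Bigl|\sum_jZ_je_j(\omega)\Bigr|-Cn^{-2}R(h)^{1/2}.
\end{equation}
For $h\ge1/n$ we have $|I_j(h)|\lesssim n^{2-2h}\ve_n(h)^{j+1}/h$, and
\begin{equation}\label{I1}
I_1(h)\sim\frac{n^2}{2\pi^2h^3}\ \text{ if }h\log n\to0,\qquad I_1(h)\sim\frac{\log^2n}{4\pi^4}\ \text{ if }(1-h)\log n\to0 .
\end{equation}
In the setting of Theorem~\ref{thm2}, with true value $H$, let $h\ge1/n$ satisfy the condition in (\ref{comp}). Then, with $\ve=\ve_n(h)$,
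\begin{equation}\label{Vbounds}
EV(h)\lesssim\frac{\gamma_H\ve+\log^2n}h,\qquad
E\bigl|V'(h)+\gamma_Hn^{2H-2}\eta^2I_1(h)\bigr|\lesssim\frac{\gamma_H^{1/2}\ve^{3/2}\log^2n}h .
\end{equation}
\end{lemma}

The lemmas are proved in Section~\ref{sec5}. We also use two standard facts. First, if $\Sigma,\Sigma'\gtrsim I$, the Kullback--Leibler divergence between Gaussian laws with these covariances and a common mean is $\lesssim\|\Sigma-\Sigma'\|_F^2$. Second, for probability measures $P,P'$ and an event $A$,
\begin{equation}\label{fano}
E_P\Bigl|\log\frac{\mathrm dP}{\mathrm dP'}\Bigr|\le\KL(P\|P')+2,\qquad P(A)\le\frac{\KL(P\|P')+\log2}{\log(1/P'(A))}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm1}}
\emph{Proof of (1).} With $y=T_m(q_h)^{-1/2}D$ we have $R(h)=\|y\|^2$ and $R'(h)=-\langle y,\Phi_hy\rangle$. Hence
\begin{equation}\label{score}
\ell'(h)=\frac m2\frac{\langle y,\Phi_h^\circ y\rangle}{\|y\|^2},\qquad
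E_h\ell'(h)^2=\frac m{2(m+2)}\|\Phi_h^\circ\|_F^2\lesssim r_n(h)^{-2}.
\end{equation}
Use $s=s_n(h)$ as the parameter. Let $s_0=s_n(H)$ and $\mathcal Z(s)=e^{\ell(h)-\ell(H)}$. Since $\mathrm dh/\mathrm ds=2r_n(h)$, (\ref{score}) gives
\begin{equation}\label{hell}
E_H[\mathcal Z(\partial_s\ell)^2]\lesssim1,\qquad E_H|\mathcal Z(s)^{1/2}-\mathcal Z(s')^{1/2}|^2\lesssim|s-s'|^2 .
\end{equation}
The Hellinger affinity is at most the sum of the square roots of the two error probabilities of any test. Lemma~\ref{lemTest} with $K=0$ therefore gives
\[
E_H\mathcal Z(s)^{1/2}\le Ce^{-c(s-s_0)^2}.
\]
This also holds if $n\max(h,H)<C_0$, because $|s-s_0|$ is then bounded. By the Cauchy--Schwarz inequality and (\ref{hell}), both $E_H\mathcal Z^{3/4}$ and $E_H[\mathcal Z^{3/4}|\partial_s\ell|]$ are $\lesssim(E_H\mathcal Z^{1/2})^{1/2}$. For small $c>0$, the derivative of $e^{c(s-s_0)^2}\mathcal Z(s)^{3/4}$ thus has bounded norm in $L^1(P_H\otimes\mathrm ds)$. Consequently
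\begin{equation}\label{ld}
E_H\sup_{h\in[0,1]}\exp\Bigl\{c\,|s_n(h)-s_n(H)|^2+\tfrac34\bigl(\ell(h)-\ell(H)\bigr)\Bigr\}\le C .
\end{equation}
Taking $h=\widehat H_n$ proves the exponential bound. The moment bound follows from $|h-H|\le r_n(H)|s-s_0|(2+|s-s_0|)$.

For lower bounds we use the Hunt--Stein reduction. Fix $n$ and finitely many values of $h\in(0,1)$, and put $\xi_0=0$. Give $\log\sigma$ and $\mu$ independent uniform priors on $[-A,A]$ and $[-A',A']$. The data are equivalent to $X_{1/n}$, the logarithm of the norm of the second differences, and $D/\|D\|$. The first two are shifted by $\mu/n$ and $\log\sigma$ respectively. Let $A'\to\infty$ and then $A\to\infty$. The law of the data approaches, in total variation, the product of the law of $D/\|D\|$ and a law free of $h$. So it suffices to prove lower bounds for estimators based on $D/\|D\|$.

By (\ref{hell}), two admissible values of $h$ at distance $3c\,r_n(H)$ give laws of $D/\|D\|$ at total variation distance less than $1/2$, provided $c$ is small. Le Cam's two-point inequality finishes the proof.

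\medskip\noindent\emph{Proof of (2).} Write $H=H_n$, and let $h=H+u/\sqrt{n\mathcal G(H)}\in[0,1]$ with $u$ bounded. Note that $r_n(H)\ve_n(H)\to0$. Divide $A_H(p_h/p_H)$ by its mean eigenvalue and write the result as $I+B$. By (\ref{taylor}), (\ref{norms}) and (\ref{traces}),
\[
\Tr B=0,\qquad\|B-(h-H)\Phi_H^\circ\|_F\to0,\qquad\|B\|_{\op}\to0,\qquad\|B\|_F^2=2u^2+o(1).
\]
The vector $y=T_m(q_H)^{-1/2}D$ is standard normal, and Taylor expansion gives
\begin{align}
\ell(h)-\ell(H)&=-\frac m2\log\frac{\langle y,(I+B)^{-1}y\rangle}{\|y\|^2}-\frac12\log\det(I+B)\nonumber\\
&=\tfrac12\langle y,By\rangle-\tfrac14\|B\|_F^2+o_P(1)=uN_n-\tfrac12u^2+o_P(1),\label{lan}
\end{align}
where $N_n=\langle y,\Phi_H^\circ y\rangle/(2\sqrt{n\mathcal G(H)})$. This centered quadratic form has variance tending to $1$, and the operator norm of its matrix tends to $0$. It is therefore asymptotically standard normal.

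By (\ref{hell}) and Kolmogorov's tightness criterion, (\ref{lan}) holds uniformly for bounded $u$. The maximizer is tight by (1), which gives the stated expansion. The lower bound is the H\'ajek--Le Cam local asymptotic minimax theorem \cite[Theorem~II.12.1]{IH} applied to (\ref{lan}). It is attained because the normal limit holds along every sequence in the local neighbourhood, with all moments bounded.

\medskip\noindent\emph{Proof of (3).} Let $\Pi$ be the projection in $\mathbb R^{n+1}$ onto the orthogonal complement of the affine sequences. For $b$ in its range,
\[
\mathrm{Var}\Bigl(\sum_jb_jB_j^H\Bigr)=\tfrac12\langle b,(I+\Xi_H)b\rangle,\qquad(\Xi_H)_{ij}=1-(|i-j|\vee1)^{2H}.
\]
If $\nabla$ denotes the second-difference matrix, then $T_m(q_0)=\nabla\nabla^*$. Hence an isometry that does not depend on $H$ identifies $A_0(p_H)$ with $(\gamma_H/2)(I+\Pi\Xi_H\Pi)$ on the range of $\Pi$. Put
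\[
\Lambda_n=\Pi\Bigl(-\frac2n\log\frac{|i-j|\vee1}n\Bigr)_{i,j}\Pi .
\]
Since $\Pi$ annihilates constants, $\|\Pi\Xi_{u/n}\Pi-u\Lambda_n\|_F=O(n^{-1}\log^2n)$ for bounded $u$.

As an operator on step functions, $\Lambda_n$ converges in Hilbert--Schmidt norm to the operator defining the $\kappa_k$. That operator is positive, since its quadratic form is $\int_{\mathbb R}|\hat g(\omega)|^2|\omega|^{-1}\dd\omega$. So the ordered eigenvalues $(\kappa_{n,k})_k$ of $\Lambda_n$ converge to $(\kappa_k)$ in $\ell^2$. Differentiation at $H=0$ identifies $\Phi_0$ with $n\Lambda_n$ plus a fixed multiple of $I$. As $\phi_0=1/\omega+O(1)$, (\ref{diag}) gives $\sum_k|\kappa_{n,k}-2/k|\lesssim1$. By Fatou's lemma the same holds for $(\kappa_k)$, and monotonicity then gives $k\kappa_k\to2$.

Replacing $\Pi\Xi_{u/n}\Pi$ by $u\Lambda_n$ changes each law by $o(1)$ in total variation. The true laws are contiguous to those for $H=0$, by (\ref{kl}) and (\ref{fano}). So the replacement does not affect the finite-dimensional limits of the likelihood ratios. After it, we may write $y_k^2=(1+a\kappa_{n,k})\zeta_k^2$ and
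\[
\ell(u/n)-\ell(0)=-\frac m2\log\Bigl(1-\frac1{\|y\|^2}\sum_k\frac{u\kappa_{n,k}}{1+u\kappa_{n,k}}y_k^2\Bigr)-\frac12\sum_k\log(1+u\kappa_{n,k}).
\]
The first sum is $O_P(\log n)$, and $\|y\|^2/m=1+O_P(n^{-1/2})$. Linearizing the logarithm and using the $\ell^2$ convergence yields the limit $\mathbb L_a(u)$. By (\ref{hell}) the convergence in law is locally uniform, and (\ref{ld}) implies $\mathbb L_a(u)\to-\infty$ as $u\to\infty$.

Put $b_k(u)=u\kappa_k/(1+u\kappa_k)$. Given $(\zeta_k)_{k\ge2}$, the maximum of $\mathbb L_a$ is a convex function of $\zeta_1^2$. Each maximizer $u$ supplies the subgradient $(1+a\kappa_1)b_1(u)/2$. A convex function is differentiable almost everywhere and $b_1$ is injective, so the maximizer is almost surely unique. The argmax theorem now gives the convergence of $n\widehat H_n$.

Large values of $\zeta_1^2$ make $\mathbb L_a(1)>0$, so $P(U_a=0)<1$. For the other inequality, put $S_j=\sum_{k\le j}\{(1+a\kappa_k)\zeta_k^2-1\}$. Almost surely $S_j=o(j^{2/3})$, and summation by parts gives
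\[
2\mathbb L_a(u)=\sum_jS_j(b_j-b_{j+1})-\sum_k\{\log(1+u\kappa_k)-b_k\}.
\]
For large $K$, there is positive probability that $S_j\le-1/2$ for all $j\le K$ and $S_j\le j^{2/3}$ for all $j>K$. On this event the first sum is at most $-b_1(u)/2+CuK^{-1/3}$. We have $b_1(u)\gtrsim u$ for $u\le1$. The second sum is nonnegative, and it is $\gtrsim u$ for $u\ge1$. If $K$ is large, it follows that $\mathbb L_a(u)<0$ for all $u>0$ on this event. \qed

\subsection{Proof of Theorem~\ref{thm2}}
Write $H=H_n$. The QWLE maximizes $Q(h)=-\frac m2\log(b(h)W(h))$, and
\[
Q=\ell+d-\Psi,\qquad d(h)=\tfrac12\log\det T_m(q_h)-\tfrac m2\log b(h),\qquad\Psi=\tfrac m2\log(1+V/R)\ge0 .
\]
We have $2d'(h)=\Tr\Phi_h-m\bar\phi_h$. This is $O(\ve_n(h))$ for $h\ge1/n$ by (\ref{traces}). For $h<1/n$ it is $O(n\log(2/h))$, by (\ref{diag}) and Lemma~\ref{lemSym}. Hence $d$ has oscillation $O(\log n)$ on $(0,1]$. Together with (\ref{ld}), the inequality $Q(\widetilde H_n)\ge Q(h_1)$ gives, for any deterministic $h_1$,
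\begin{equation}\label{basic}
c\,|s_n(\widetilde H_n)-s_n(H)|^2+\Psi(\widetilde H_n)\le\ell(H)-\ell(h_1)+\Psi(h_1)+O_P(\log n).
\end{equation}

\medskip\noindent\emph{A local expansion.} Assume for now that
\begin{equation}\label{range}
n^{1/3}H\to\infty,\qquad\sqrt n(1-H)\to\infty .
\end{equation}
Put $r=r_n(H)\asymp\sqrt{H/n}$, $\ve=\ve_n(H)\asymp H^{-1}+\log n$ and $B_n=H^{-3}+\log^2n/(1-H)$, so that $\beta_n\asymp rB_n$. Let
\[
\mathcal W=\{h\in(0,1]:|h-H|\le\min(H/2,1/\log n)\}.
\]
Lemma~\ref{lemWh} gives $EV(H)\lesssim n^{2/3}$ and, for each fixed $M$,
\begin{gather}
r\sup_{h\in\mathcal W}E\bigl(|V'(h)|+\ve V(h)\bigr)\lesssim1+\beta_n,\label{A}\\
r\sup_{|h-H|\le Mr}E\bigl|V'(h)+\pi^{-2}B_n\eta^2\bigr|=o(1+\beta_n).\label{B}
\end{gather}
To check these two bounds, distinguish three cases.
\begin{itemize}
\item If $H\le n^{-1/10}$, then $B_n\sim H^{-3}$ and $\gamma_Hn^{2H}\to2$. The error in (\ref{Vbounds}) is $O(H^{-5/2}\log^2n)=o(B_n)$, and the first half of (\ref{I1}) applies.
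\item If $1-H\le n^{-1/10}$, then $\gamma_Hn^{2H-2}\sim4\pi^2/(1-H)$. The error is $O(\gamma_H^{1/2}\log^4n)=o(B_n)$, and the second half of (\ref{I1}) applies.
\item Otherwise, every term on the left of (\ref{A}) and (\ref{B}) is $O(n^{-1/4}\log^4n)$.
\end{itemize}
In the first two cases, (\ref{A}) also uses $\gamma_H\ve^2/H+\ve\log^2n/H\lesssim B_n$.

Let $h=H+u/\sqrt{n\mathcal G(H)}$. The following estimates are uniform for bounded $u$. Integrating (\ref{B}) gives
\[
V(h)-V(H)=-2\beta_n\eta^2u+o_P(1+\beta_n),
\]
and in particular $V(h)=o_P(n)$. Next, $R(H)/m\to1$ in probability. By (\ref{lan}) and (\ref{traces}),
\[
\log\frac{R(h)}{R(H)}=-\frac2m\{\ell(h)-\ell(H)\}-\frac1m\int_H^h\Tr\Phi_{h'}\dd h'=O_P\bigl(r\log(2/H)\bigr).
\]
Since $\log(2/H)=o(\ve)$, (\ref{A}) shows that $V(H)$ times this quantity is $o_P(1+\beta_n)$. Hence $\Psi(h)-\Psi(H)=-\beta_n\eta^2u+o_P(1+\beta_n)$. Finally $d(h)-d(H)=O(r\ve)=o(1)$. We conclude that
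\begin{equation}\label{localQ}
Q(h)-Q(H)=u(N_n+\beta_n\eta^2)-\tfrac12u^2+o_P(1+\beta_n).
\end{equation}

\medskip\noindent\emph{Proof of (1).} If $\beta_n$ is bounded, then (\ref{range}) holds and $s_n(H)\gtrsim n^{2/5}$. By (\ref{basic}) with $h_1=H$, we have $s_n(\widetilde H_n)-s_n(H)=O_P(n^{1/3})$. Thus $\widetilde H_n/H=1+O_P(n^{-1/15})$, and $\widetilde H_n\in\mathcal W$ with probability tending to one.

On $\mathcal W$ we have $|R'|/R\le\|\Phi_h\|_{\op}\lesssim\ve$. So $R(h)\asymp R(H)$ there, and $|\Psi'|\lesssim(m/R(H))(|V'|+\ve V)$. By (\ref{A}),
\[
\sup_{h\in\mathcal W}\frac{|\Psi(h)-\Psi(H)|}{(1+|u|)^{3/2}}\le\int_{\mathcal W}\frac{|\Psi'(h)|}{(1+|u|)^{3/2}}\dd h=O_P(1).
\]
Uniformly on $\mathcal W$, we also have $|d(h)-d(H)|\lesssim|u|$ and, by (\ref{ld}), $\ell(h)-\ell(H)\le-cu^2+O_P(1)$. The maximizing $u$ is therefore tight, and (\ref{localQ}) gives the expansion.

The vector $y$ defining $N_n$ is jointly Gaussian with $\eta$. Removing its component in one suitable direction makes it independent of $\eta$. This changes $N_n$ by $O_P(r\ve)=o_P(1)$, which proves the asymptotic independence.

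\medskip\noindent\emph{Proof of (2).} Let $h=vn^{-1/3}$ with $v$ in a compact subset of $(0,\infty)$, and put $h_1=(a+1)n^{-1/3}$. By Lemma~\ref{lemChr}, the covariance of $y=T_m(q_h)^{-1/2}D$ has bounded operator norm and equals $I+(H-h)\Phi_h$ up to $O(n^{1/12})$ in Frobenius norm. Also $\|\Phi_h\|_F\lesssim n^{2/3}$ and $\|\Phi_h^\circ\|_F^2\sim2n/h$. It follows that $R(h)/m\to1$ in probability and
\[
E\bigl|\langle y,\Phi_h^\circ y\rangle-2n(a/v-1)\bigr|=o(n)
\]
uniformly in $v$. The convergence of $R(h)/m$ is uniform as well, since $|R'|/R\lesssim n^{1/3}$. By Lemma~\ref{lemWh}, $V(h_1)=O_P(n^{2/3})$ and $E|V'(h)+n\eta^2/(\pi^2v^3)|=o(n)$. Using (\ref{score}) and integrating, we obtain, locally uniformly in $v$,
\[
n^{-2/3}\{Q(h)-Q(h_1)\}=\Theta(v)-\Theta(a+1)+o_P(1),\qquad\Theta(v)=a\log v-v-\frac{\eta^2}{4\pi^2v^2}.
\]
The function $\Theta$ is strictly concave, and its maximizer is the stated root.

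It remains to show that $n^{1/3}\widetilde H_n$ and its reciprocal are tight. By (\ref{kl}), (\ref{fano}) and the data processing inequality, $\ell(H)-\ell(h_1)=O_P(n^{2/3})$. So the right side of (\ref{basic}) is $O_P(n^{2/3})$, and
\[
\widetilde H_n=O_P(n^{-1/3}),\qquad V(\widetilde H_n)/R(\widetilde H_n)=O_P(n^{-1/3}).
\]
Since $p_h\ge1$, we have $R(h)\le R(0)$ for all $h$. By (\ref{chr}), $ER(0)=\int p_H\mathcal K_0\lesssim n$. Thus $V(\widetilde H_n)=O_P(n^{2/3})$. As $\|Z\|=O_P(\sqrt n)$, the infimum in (\ref{floor}) is $\sqrt2|\eta|+o_P(1)$. Hence (\ref{floor}) gives $1/\widetilde H_n=O_P(n^{1/3})$.

\medskip\noindent\emph{Proof of (3).} The two conditions together are equivalent to $\beta_n\to0$, so they are sufficient by (1). If they fail, one of the following cases occurs along a subsequence.
\begin{itemize}
\item $\beta_n\to\beta\in(0,\infty)$. The limit in (1) then has positive mean.
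\item $n^{1/3}H$ converges to a finite limit. The normalized error then diverges by (2), because $v>a$.
\item $\sqrt n(1-H)$ is bounded. The normalized error is then bounded above by a constant.
\item $\beta_n\to\infty$ and (\ref{range}) holds. By (\ref{localQ}), for each $M$ the value of $Q$ at $u=2M$ exceeds its supremum over $|u|\le M$ with probability tending to one. The normalized error is then not tight.
\end{itemize}
Each case excludes the limit $\mathcal N(0,1)$. \qed

\subsection{Proof of Theorem~\ref{thm3}}
Put $K_0=\lceil n^{2/(4\alpha+5)}\rceil$ and $K=(\alpha+2)K_0$. Then $nK^{-2\alpha-2}\asymp\sqrt K$ and $r_{n,\alpha}(H)\asymp\sqrt{K+nH}/n$. This is the balance familiar from nonparametric signal detection \cite{IS}.

\medskip\noindent\emph{Upper bound.} Let $\mathcal S$ be spanned by two families of vectors. The first consists of the second differences of the sampled piecewise polynomials of degree at most $\alpha$ on $K_0$ equal subintervals of $[0,1]$. The second consists of the images under $T_m(q_0)^{1/2}$ of the $K_0$ eigenvectors of $\Phi_0$ whose eigenvalues are largest in modulus. Then $\dim\mathcal S\le K$.

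We first claim that $\mathbf a=ED$ satisfies
\begin{equation}\label{bias}
\delta_H^2(\mathbf a)\lesssim\sqrt K .
\end{equation}
Suppose $H\le1/\log n$. Approximate $\int_0^tg$ on each subinterval by its Taylor polynomial of degree $\alpha$. The squared errors at the sampling times sum to $O(\sigma^2nK^{-2\alpha-2})$. Since $T_m(q_H)\ge\nabla\nabla^*$ and $n^H\lesssim1$, this gives (\ref{bias}).

Suppose instead $1/\log n<H\le1/2$. After subtracting a polynomial of degree less than $\alpha$ from $g$, we may assume $\int_0^1g^2\le\sigma^2$. The contribution $z$ of $g$ to $EZ$ then satisfies $\sum|z_j|\lesssim n^H$ and $\sum z_j^2\lesssim n^{2H-1}$. Apply the inequality $R\le W$ to $z$, use $1/f_H\lesssim|\omega|^{2H-1}/H$, and split the integral at $|\omega|=1/n$. This gives $\delta_H^2(\mathbf a)\lesssim H^{-2}\le\log^2n$, which proves (\ref{bias}).

Define grid points $H_j\in[0,1]$ by $\sqrt{K+nH_j}=\sqrt K+j$ for $j=0,1,\dots$. Let $H'=H_{j_*}$ be the smallest one that is at least $H$. By (\ref{comp}), $\delta_{H'}^2(\mathbf a)\lesssim\sqrt K$. Let $P$ and $P'$ be the laws of the projection of $D$ onto $\mathcal S^\perp$, when $D$ has mean $\mathbf a$ and covariance $T_m(q_H)$ or $T_m(q_{H'})$ respectively. We claim that $\KL(P\|P')\lesssim1$.

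For $nH\ge K$ this follows from (\ref{kl}). For $nH<K$ we have $H'\lesssim K/n$ and $H'-H\lesssim\sqrt K/n$. By (\ref{s2}) and (\ref{chr}),
\[
\|A_0(p_{H'})-A_0(p_H)-(H'-H)\Phi_0\|_F^2\lesssim K^3n^{-2}\log^4n\lesssim1 .
\]
By (\ref{diag}), the $j$-th singular value of $\Phi_0$ is $\lesssim n/j$. So the compression of $(H'-H)\Phi_0$ to $T_m(q_0)^{1/2}\mathcal S^\perp$ has squared Frobenius norm $\lesssim(H'-H)^2n^2/K\lesssim1$. Both $A_0(p_H)$ and $A_0(p_{H'})$ dominate $I$, and the claim follows.

We now combine the tests of Lemma~\ref{lemTest} by Birg\'e's method \cite{Bir}. Fix a large constant $C_1$. Say that $i$ beats $j$ if $|i-j|\ge C_1$ and the test between $H_i$ and $H_j$ selects $H_i$. Let $\nu(j)$ be the largest $|i-j|$ such that $i$ beats $j$, or $0$ if there is no such $i$. Put $S_n=H_{\hat\jmath}$, where $\hat\jmath$ minimizes $\nu$. Of two indices at distance at least $C_1$, one beats the other. Therefore $|\hat\jmath-j_*|\le\max(C_1,\nu(j_*))$.

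Since $n|H_i-H_j|\ge2\sqrt K|i-j|$, Lemma~\ref{lemTest} applies under $P'$ to every test involving $j_*$. The error bound is $Ce^{-c(i-j_*)^2}$, so $P'(\nu(j_*)>M)\le Ce^{-cM^2}$. By (\ref{fano}), $P(\nu(j_*)>M)\lesssim M^{-2}$. For $M\ge C_1$, the event $\nu(j_*)\le M$ implies $|S_n-H|\lesssim M^2r_{n,\alpha}(H)$. This proves the upper bound.

\medskip\noindent\emph{Lower bound.} If $nH\ge K$, then $r_{n,\alpha}(H)\asymp r_n(H)$, and the two-point argument for Theorem~\ref{thm1}(1) applies.

Let $nH<K$. Put $\Delta=\theta\sqrt K/n$ for a small constant $\theta>0$, and set $h_1=H+\Delta$ and $h_2=H+2\Delta$. By (\ref{s2}), the function $\psi=(p_{h_2}-p_{h_1})1_{\{|\omega|\le K/n\}}$ is nonnegative. Let $Y$ be a smooth centered stationary Gaussian process on $\mathbb R$ with spectral density $(2\pi\omega)^2\psi(\omega)$. We compare two hypotheses:
\[
(h_1,\sigma_1)\text{ with }g(t)=nY(nt),\qquad(h_2,\sigma_2)\text{ with }g=0 .
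\]
Here $\sigma_i=\gamma_{h_i}^{1/2}n^{h_i}\asymp1$, and $Y$ is independent of the fBm. We have
\[
E|g^{(\alpha)}(t)|^2=\int(2\pi n\omega)^{2\alpha+2}\psi\lesssim\Delta K^{2\alpha+2}\lesssim\theta .
\]
So the random drift is admissible with probability $1-O(\theta)$.

A diffuse prior on $\bar\mu$ reduces the data to the second differences, as before. Their covariances under the two hypotheses are $T_m(x^2(p_{h_1}+\psi))$ and $T_m(x^2p_{h_2})$. Both dominate $T_m(q_0)$, and by (\ref{chr}),
\[
\|A_0(p_{h_2}-p_{h_1}-\psi)\|_F^2\lesssim n\int_{K/n}^{1/2}\Delta^2\omega^{-2}\dd\omega\le\theta^2 .
\]
For small $\theta$, the two-point inequality gives the assertion. \qed

\section{Proofs of the Lemmas}\label{sec5}
\subsection{Proof of Lemma~\ref{lemSym}}
In terms of the Hurwitz zeta function,
\[
p_H=H\omega^{-1-2H}+a_H(\omega),\qquad a_H(\omega)=H\{\zeta(1+2H,1+\omega)+\zeta(1+2H,1-\omega)\}.
\]
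The function $a$ is jointly analytic for $H\in\mathbb R$ and $|\omega|<1$, and $a_0=1$. By convexity, $a_H\ge2H\zeta(1+2H)\ge1$ for $H>0$. Put $y=\omega^{1+2H}$. If $\omega\ge H$, then $\omega^{2H}\ge H^{2H}\gtrsim1$. Hence $H+y\asymp H+\omega$. This proves (\ref{s2}) and the first half of (\ref{s1}).

On $(0,1)$ the function $p_H$ is convex and symmetric about $1/2$, so it is nonincreasing in $x$. By this symmetry, $p_H$ and $\phi_H$ are analytic in $(H,x)$ near $x=4$. For $\omega\le1/4$, the operator $x\partial_x$ is a smooth multiple of $\omega\partial_\omega$. So it suffices to bound derivatives with respect to $\omega\partial_\omega$, and the rest of (\ref{s1}) follows.

Write $\phi_H=\mathsf N/\mathsf M$ with $\mathsf N=1+2HL+y\,\partial_Ha_H$ and $\mathsf M=H+ya_H$. For $j=1,2$,
\[
(\omega\partial_\omega)^j\mathsf N=O(\mathsf M),\qquad(\omega\partial_\omega)^j\mathsf M^{-1}=O(y/\mathsf M^2),\qquad y\mathsf N=O(\omega).
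\]
This gives (\ref{s3}) and the bound on $\bar\phi_H$.

Next, $\phi_h(\omega)\ge c(1+2hL)/(h+\omega)-C$ and $\phi_h(\omega')=O(1)$. In the range of (\ref{s4}), the fraction is at least $1/(2H)$. It is also at least $\min(1/\omega,2L)$, which absorbs the additive constants when $c_0$ is small. This proves (\ref{s4}).

The function $\mathcal G$ is continuous by dominated convergence, and positive because $\phi_H$ is not constant. The function $\phi_H-1/\mathsf M$ is bounded in $L^2$. The substitution $\omega=Hv$ shows that $H\int\mathsf M^{-2}\to2\int_0^\infty(1+v)^{-2}\dd v=2$ as $H\to0$. Hence $H\mathcal G(H)\to1$. \qed

\subsection{Proof of Lemma~\ref{lemChr}}
By (\ref{s1}), for $0<\omega\le\omega'\le1/2$,
\begin{equation}\label{doubling}
(\omega/\omega')^4\lesssim q_H(\omega)/q_H(\omega')\lesssim(\omega/\omega')^{3-2H}.
\end{equation}
Put $\tilde q_H(\omega)=q_H(|\omega|\vee n^{-1})$. A linear combination $g$ of $k$ exponentials satisfies $\sup|g|^2\le k\int|g|^2$. For $g\in\mathcal P$, at least half of $\int|g|^2$ therefore comes from $|\omega|>1/(4n)$, where $q_H\asymp\tilde q_H\gtrsim q_H(1/n)$. It follows that
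\[
\int|g|^2q_H\asymp\int|g|^2\tilde q_H,\qquad g\in\mathcal P .
\]
Under the condition in (\ref{comp}) we have $\tilde q_H\lesssim\tilde q_h$, which proves (\ref{comp}).

Fix $\omega_0$, and apply the same supremum bound to $g(\omega)\{n^{-1}\sum_{j=1}^ne_j(\omega-\omega_0)\}^2$. With distances taken on the circle, we get
\[
|g(\omega_0)|^2\lesssim n\int|g(\omega)|^2(1+n|\omega-\omega_0|)^{-4}\dd\omega .
\]
By (\ref{doubling}), $\tilde q_H(\omega_0)\lesssim(1+n|\omega-\omega_0|)^4\tilde q_H(\omega)$. Thus $\mathcal K_H\lesssim nq_H/\tilde q_H$, and (\ref{chr}) follows.

By Taylor's formula, (\ref{s1}) and (\ref{s2}),
\[
|p_h/p_H-1-(h-H)\phi_H|\lesssim(h-H)^2|\omega|^{-1/4}/(H+|\omega|).
\]
Squaring and integrating against $\mathcal K_H\lesssim n$ gives (\ref{taylor}). \qed

\subsection{Proof of Lemma~\ref{lemDiag}}
Write $P=P_H$, and let $J=PxP$ act on $\mathcal P$. We take $O_H$ to diagonalize its matrix $A_H(x)$.

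\medskip\noindent\emph{Step 1: the spectrum of $J$.} For an even weight $q$, consider the compression of $x$ to the span of $e_1,\dots,e_l$ in $L^2(q)$. Write its eigenvalues, in increasing order, as $x(\omega_k(q,l))$ with $\omega_k(q,l)\in(0,1/2)$. For $q=1$ the matrix is tridiagonal, and $\omega_k(1,l)=k/(2l+2)$. Multiplication by $(1-e_1)^j$ is an isometry from $L^2(x^jq)$ to $L^2(q)$. Cauchy's interlacing theorem therefore gives
\[
\omega_k(x^jq,l-j)\le\omega_{k+j}(q,l).
\]

We next show that $\omega_k(q,l)\le\omega_k(q',l)$ if $q'/q$ is nondecreasing in $x$. Multiply the exponentials by $e^{-\pi\sqrt{-1}(l+1)\omega}$ and split their span into even and odd functions. Each part consists of the polynomials in $x$ up to some degree, times one of $1$, $\sin2\pi\omega$, $\cos\pi\omega$ or $\sin\pi\omega$. On each part, the eigenvalues are the zeros of an orthogonal polynomial for $q$ times a fixed weight on $(0,4)$. Markov's theorem \cite[Theorem~6.12.2]{Sze} says that multiplying a positive continuous weight by an increasing function moves every such zero to the right. This proves the assertion.

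By (\ref{s1}), $x^2/q_H$ is nondecreasing in $x$. So is $x^jq_H$, for a fixed integer $j$. Hence
\[
\omega_k(q_H,m)\le\omega_k(x^2,m)\le\omega_{k+2}(1,m+2),\qquad
\omega_{k+j}(q_H,m)\ge\omega_k(x^jq_H,m-j)\ge\omega_k(1,m-j).
\]
It follows that, for $1\le k\le m$,
\begin{equation}\label{zeros}
|\omega_k(q_H,m)-k/(2n)|\lesssim1/n .
\end{equation}

\medskip\noindent\emph{Step 2: a scale-invariant trace bound.} For a bounded function $\psi$ of $x$, define $\mathcal E(\psi):\mathcal P\to L^2(q_H)$ by $\mathcal E(\psi)g=\psi g-\psi(J)g$. The range of $\mathcal E(x)=(I-P)xP$ is spanned by $(I-P)e_0$ and $(I-P)e_{m+1}$. For $y>0$ and $u_y(x)=y/(y+x)$,
\[
\mathcal E(u_y)=-y(y+x)^{-1}\mathcal E(x)(y+J)^{-1}.
\]
This operator has rank at most $2$. Since $0\le u_y\le1$, its norm is at most $2$, so $\|\mathcal E(u_y)\|_1\le4$. Duhamel's formula gives $\|\mathcal E(e^{\sqrt{-1}\tau u_y})\|_1\le4|\tau|$ for real $\tau$.

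Let $y\le4$, and let $F$ be a $C^2$ function on $u_y([0,4])$. Subtract a constant from $F$ and extend it to a compactly supported function. Fourier inversion gives
\begin{equation}\label{oplip}
\|\mathcal E(F\circ u_y)\|_1\lesssim\int_{\mathbb R}|\tau\hat F(\tau)|\dd\tau\lesssim\sup|F'|+\sup|F''| ,
\end{equation}
with a constant independent of $y$, $n$ and $H$.

\medskip\noindent\emph{Step 3: dyadic decomposition.} Choose a smooth $\chi\ge0$ supported in $[1/2,2]$ with $\sum_{i\in\mathbb Z}\chi(2^ix)=1$. For $i\ge-2$ put
\[
\psi_i(x)=-\int_x^4\chi(2^ix')\,\partial_x\phi_h(x')\dd x',\qquad
\tilde\phi=\phi_h|_{x=4}+\sum_{i:\,2^{-i}\ge n^{-2}}\psi_i .
\]
Apply (\ref{oplip}) with $y=2^{-i}$. By (\ref{s3}), both $\|\mathcal E(\psi_i)\|_1$ and the total variation of $\psi_i$ are $\lesssim1+2^{-i/2}(h+2^{-i/2})^{-2}$. Summing over $i$, we find that $\|\mathcal E(\tilde\phi)\|_1$ and the total variation of $\tilde\phi$ are $\lesssim\ve_n(h)$.

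We have $\tilde\phi=\phi_h$ for $\omega\ge1/(2n)$. So (\ref{zeros}) and the variation bound give
\[
\sum_k|\tilde\phi(\omega_k(q_H,m))-\phi_h(k/2n)|\lesssim\ve_n(h).
\]
For $\omega<1/(2n)$, (\ref{s3}) gives
\[
|\phi_h-\tilde\phi|\lesssim\log\frac1{n\omega}+\frac1{(h+\omega)(1+nh)}\lesssim\frac{\ve_n(h)}{n\omega}.
\]
By (\ref{chr}), $\int|\phi_h-\tilde\phi|\mathcal K_H\lesssim\ve_n(h)$. Since $P\tilde\phi P-\tilde\phi(J)=P\mathcal E(\tilde\phi)$, this proves (\ref{diag}).

When $h=H$, we also have $\int|\phi_H-\tilde\phi|^2\mathcal K_H\lesssim\ve_n(H)^2$. To see this, use the last bound in the display if $H\le1/2$, and the middle one if $H>1/2$. Since $(I-P)\tilde\phi P=(I-P)\mathcal E(\tilde\phi)$, we obtain $\|(I-P)\phi_HP\|_F\lesssim\ve_n(H)$.

\medskip\noindent\emph{Step 4: consequences.} The remaining bounds in (\ref{norms}) follow from (\ref{diag}) and (\ref{s3}).

Let $\phi^*$ be the even step function equal to $\phi_H(k/2n)$ on $((k-1)/2m,k/2m]$. The variation of $\phi_H$ on $[1/(2n),1/2]$ is $\lesssim\ve_n(H)$. If $nH\ge1$, we use (\ref{s3}) on the first cell and obtain $m\int|\phi_H-\phi^*|^j\lesssim\ve_n(H)^j$ for $j=1,2$. With (\ref{diag}), this gives (\ref{traces}).

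Finally, the derivative in $H'$ of the divergence in (\ref{kl}), at $H'=h$, is $\frac12\Tr[\Phi_h(I-A_h(p_H/p_h))]$. By (\ref{taylor}) and (\ref{norms}), its modulus is
\[
\lesssim(h-H)/r_n(h)^2\lesssim(s_n(h)-s_n(H))\,s_n'(h).
\]
Integration proves (\ref{kl}). \qed

\subsection{Proof of Lemma~\ref{lemTest}}
Put $H_*=\max\{H',2(K+1)/(c_0n)\}\le1$ and $k=\lfloor c_0nH_*\rfloor$. Then $k\ge2K$ and $k\asymp1+K+nH'$. Let $\rho_1\ge\dots\ge\rho_m$ be the eigenvalues of $A_H(p_{H'}/p_H)$, and set
\[
\psi=\log(p_{H'}/p_H)=\int_H^{H'}\phi_h\dd h .
\]
Write $\lambda_k$ for the $k$-th largest eigenvalue. For a unit vector $g\in\mathcal P$, Jensen's inequality gives $\log\int e^\psi|g|^2q_H\ge\int\psi|g|^2q_H$. By the min--max principle, and by the same argument with $H$ and $H'$ exchanged,
\[
\log\rho_k\ge\lambda_k(A_H(\psi)),\qquad-\log\rho_{m-k+1}\ge\lambda_k(A_{H'}(-\psi)).
\]

By (\ref{diag}), each of $A_H(\psi)$ and $A_{H'}(\psi)$ is orthogonally similar to $\diag(\psi(j/2n))$ plus an error of trace norm at most $\mathsf e=C\int_H^{H'}\ve_n$. The $k$-th singular value of this error is at most $\mathsf e/k$. Weyl's inequality and (\ref{s4}), applied with $H_*$, give
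\[
\log\frac{\rho_k}{\rho_{m-k+1}}\ge\min_{j\le2k}\psi(\tfrac j{2n})-\max_{j>m-2k}\psi(\tfrac j{2n})-\frac{2\mathsf e}k\ge\frac{cn(H'-H)-2\mathsf e}k .
\]
Because $\ve_n$ is decreasing,
\[
\mathsf e\lesssim\frac{H'-H}{H'}\int_0^{H'}\ve_n=n(H'-H)\Bigl\{\frac{\log n}n+\frac{\log(1+nH')}{nH'}\Bigr\}.
\]
If $C_0$ is large, we conclude that $\log(\rho_k/\rho_{m-k+1})\ge\Delta$ for some $\Delta\in(0,1]$ with $\Delta\asymp n(H'-H)/k$.

Diagonalize the two covariance forms simultaneously on $\mathcal S^\perp$. This gives independent coordinates of variance $1$ under $H$. By interlacing, $k'=k-K$ of them have variance at least $\rho_k$ under $H'$, and $k'$ others have variance at most $\rho_{m-k+1}$. Let $S_+$ and $S_-$ be the sums of squares over these two groups. The test selects $H'$ if $S_+>e^{\Delta/2}S_-$.

Under either hypothesis $h$, standardize the coordinates by their true variances. The two sums of squares then become chi-square variables with $k'$ degrees of freedom and noncentrality at most $\delta_h^2(\mathbf a)$. If the constant in the hypothesis is small, this is at most $k'\Delta/10$. The test is correct when both variables lie in $(k'e^{-\Delta/4},k'e^{\Delta/4})$. By the Chernoff bound, this fails with probability at most $Ce^{-ck\Delta^2}$, which is the stated bound. \qed

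\subsection{Proof of Lemma~\ref{lemWh}}
Norms and inner products of functions are those of $L^2(q_h)$, and $P=P_h$. Put $\T_0=\{|\omega|\le n^{-3}\}$ and $\T_1=\T\setminus\T_0$. By (\ref{chr}), $\int_{\T_0}\mathcal K_h\lesssim n^{-4}$. By (\ref{s1}) and the decomposition of $p_h$ in the proof of Lemma~\ref{lemSym},
\begin{equation}\label{fbounds}
h|\omega|^{1-2h}\lesssim f_h\lesssim|\omega|^{1-2h},\qquad|\partial_\omega^2f_h|\lesssim|\omega|^{-1-2h}.
\end{equation}

\medskip\noindent\emph{Step 1: a projection formula.} For $z\in\mathbb R^n$, write $\hat z=\sum_jz_je_j$ and $F(z)=(e_{-1}-1)\hat z/q_h$. Then $\|F(Z)\|^2=W(h)$, and $\langle F(Z),e_j\rangle=D_j$ for $1\le j\le m$. Put $v=PF(Z)$ and $w=F(Z)-v$. The coordinates of $v$ in an orthonormal basis of $\mathcal P$ are $T_m(q_h)^{-1/2}D$. Hence $R(h)=\|v\|^2$ and $V(h)=\|w\|^2\ge0$.

Also $W'=-\langle\phi_hF(Z),F(Z)\rangle$ and $R'=-\langle\phi_hv,v\rangle$. Subtracting gives
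\begin{equation}\label{Vprime}
V'(h)=-2\,\mathrm{Re}\langle(I-P)\phi_hv,w\rangle-\langle\phi_hw,w\rangle .
\end{equation}

To prove (\ref{floor}), use $\|w\|\ge\|1_{\T_0}F(Z)\|-\|1_{\T_0}v\|$. We have $\|1_{\T_0}v\|^2\le R(h)\int_{\T_0}\mathcal K_h$. For $h\le1/\log n$, (\ref{s1}) gives
\[
\int_{\T_0}\frac1{f_h}\gtrsim\frac1h\int_0^{\min(h,n^{-3})}\omega^{2h-1}\dd\omega\gtrsim h^{-2},
\]
and (\ref{floor}) follows.

\medskip\noindent\emph{Step 2: the integrals $I_j$.} From now on $h\ge1/n$, so $\ve\asymp h^{-1}+\log n$. We use $|\sum_ke_k|\lesssim\min(n,1/|\omega|)$, (\ref{s3}) and (\ref{fbounds}). The range $|\omega|<1/n$ contributes $O(n^{2-2h}\ve^jh^{-2})$ to $I_j$. The range $\T_1$ contributes $O(n^{2-2h}\ve^jh^{-1}\log n)$. Both bounds hold with $|\phi_h|$ in place of $\phi_h$, and they prove the stated estimate.

Suppose $h\log n\to0$. Then $\T_1$ contributes $o(n^2h^{-3})$ to $I_1$. On $\T_0$ we have $f_h\sim4\pi^2h|\omega|^{1-2h}$ and $\phi_h\sim h^{-1}+2L$ uniformly. Therefore
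\[
I_1\sim\frac{n^2}{2\pi^2h^2}\int_0^{n^{-3}}(1+2hL)\,\omega^{2h-1}\dd\omega\sim\frac{n^2}{2\pi^2h^3}.
\]
Suppose $(1-h)\log n\to0$. Then $|\omega|<1/n$ contributes $O(\log n)$. Elsewhere, $\phi_h=2L+O(1)$ and $1/q_h=(1+o(1)+O(|\omega|))/(16\pi^4|\omega|)$. Since $|\sum_ke_k|^2/f_h=4\sin^2(\pi n\omega)/q_h$,
\[
I_1\sim\frac1{\pi^4}\int_{1/n}^{1/2}\frac{L\sin^2(\pi n\omega)}\omega\dd\omega\sim\frac{\log^2n}{4\pi^4}.
\]

\medskip\noindent\emph{Step 3: removing the sample mean.} Let $\bar Z$ be the mean of the $Z_j$, let $\mathbf 1=(1,\dots,1)$, and put $Z^\circ=Z-\bar Z\mathbf 1$. Since $PF(\mathbf 1)=0$,
\[
w=\bar ZF(\mathbf 1)+w^\circ,\qquad w^\circ=F(Z^\circ)-v .
\]
We claim that
\begin{equation}\label{wcirc}
E\int(1+|\phi_h|/\ve)\,|w^\circ|^2q_h\lesssim h^{-1}\log^2n .
\end{equation}
The vector $Z^\circ$ is a linear function of $D$, so the integral is a nonnegative quadratic form in $D$. By (\ref{comp}) and the bound on $\int_{\T_0}\mathcal K_h$,
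\[
T_m(q_H)\lesssim T_m(q_h)\lesssim T_m(q_h1_{\T_1}).
\]
In proving (\ref{wcirc}), we may therefore assume that $Z$ is centered and stationary with spectral density $f_h1_{\T_1}$. Then, by (\ref{fbounds}),
\[
EZ_j^2\lesssim\log n,\qquad E\bar Z^2\lesssim n^{2h-2}\log n,\qquad q_hE|v|^2\le\mathcal K_h,\qquad E\|v\|^2\ge m-1 .
\]

First consider $\T_0$. As $\widehat{Z^\circ}(0)=0$, we have $E|\widehat{Z^\circ}(\omega)|^2\lesssim n^4\omega^2\log n$. Also $|\phi_h|/\ve\lesssim L$. So $F(Z^\circ)$ and $v$ each contribute $O(1/h)$ to (\ref{wcirc}) on $\T_0$.

On $\T_1$ we have $|\phi_h|\lesssim\ve$. By Step~2, $E\bar Z^2\,\|1_{\T_1}F(\mathbf 1)\|^2\lesssim h^{-1}\log^2n$. It remains to bound $E\|1_{\T_1}w\|^2$. Since $\langle F(Z),v\rangle=\|v\|^2$,
\[
\|1_{\T_1}w\|^2\le\|1_{\T_1}F(Z)-v\|^2=\|1_{\T_1}F(Z)\|^2-\|v\|^2+2\,\mathrm{Re}\langle1_{\T_0}F(Z),v\rangle .
\]
We have $E\|1_{\T_0}F(Z)\|^2\lesssim h^{-2}n^2\log n$ and $E\|1_{\T_0}v\|^2\lesssim n^{-4}$. So the last term has expectation $O(1/h)$.

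The function $E|\hat Z|^2$ is the convolution of $f_h1_{\T_1}$ with $\sin^2(\pi ny)/\sin^2(\pi y)$. This kernel is even, has mass $n$ and is $O(y^{-2})$. Fix $\omega>0$ in $\T_1$. For $|y|\le\omega/2$, use $f_h1_{\T_1}\le f_h$ and a second-order Taylor expansion at $\omega$, in which the linear term cancels. For $|y|>\omega/2$, the point $\omega'=\omega+y$ of the circle satisfies $|y|\gtrsim\omega+|\omega'|$. By (\ref{fbounds}),
\[
E|\hat Z(\omega)|^2-nf_h(\omega)\lesssim\omega^{-2h}+\int_{n^{-3}}^{1/2}\frac{(\omega')^{1-2h}}{(\omega+\omega')^2}\dd\omega'\lesssim\omega^{-2h}\log n .
\]
Dividing by $f_h$ and integrating over $\T_1$ gives $E\|1_{\T_1}F(Z)\|^2\le n+Ch^{-1}\log^2n$. This proves (\ref{wcirc}).

\medskip\noindent\emph{Step 4: conclusion.} Return to the true law, under which $\bar Z^2=\gamma_Hn^{2H-2}\eta^2$. We have $\langle\phi_h^jF(\mathbf 1),F(\mathbf 1)\rangle=I_j$. Since $n^{H-h}\lesssim1$, Step~2 gives $E\bar Z^2\,|I_j|\lesssim\gamma_H\ve^{j+1}/h$. Together with (\ref{wcirc}), this proves the bound on $EV(h)$.

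By (\ref{Vprime}),
\[
|V'(h)+\bar Z^2I_1|\le2\|(I-P)\phi_hv\|\,V(h)^{1/2}+2|\bar Z|I_2^{1/2}\|w^\circ\|+\langle|\phi_h|w^\circ,w^\circ\rangle .
\]
By (\ref{comp}) and (\ref{norms}), $E\|(I-P)\phi_hv\|^2\lesssim\ve^2$. The Cauchy--Schwarz inequality and (\ref{wcirc}) show that each term on the right has expectation $\lesssim\gamma_H^{1/2}\ve^{3/2}h^{-1}\log^2n$. This proves (\ref{Vbounds}). \qed

\end{document}
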